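# On the Asymptotic Normality of the Poisson-Weights Density Estimator for a Non-negative Function of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey and Sen (2013) estimate the density $g$ of a non-negative function $h(X_1,\dots,X_m)$ of $m\ge2$ observations by Poisson smoothing with a parameter $\lambda_n$. Their main theorem asserts asymptotic normality at the rate $\sqrt n$ when $g$ is Lipschitz, the conditional density given $X_1$ is bounded, and $\lambda_n/\sqrt n\to\infty$. That statement is false as printed, and we give a short, self-contained proof of a corrected one. Under their assumptions on the model, if $\lambda_n\to\infty$ and $\lambda_n=o(n^2)$, their conclusion holds at $t>0$ exactly when the bias is $o(n^{-1/2})$. At $t=0$ the growth condition is $\lambda_n=o(n)$. For $m=2$ and $g(t)>0$ the growth condition is also necessary. The proof uses the Efron–Stein inequality to deduce normality in degree $m$ from consistency in degree $m-1$, and needs no Hoeffding decomposition.

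# 1 Introduction and Background

Suppose that $X_1,X_2,\dots$ are independent random vectors with a common distribution $F$, and that $h$ is a symmetric, measurable, non-negative function of $m\ge2$ of them. For an $m$-element set $I\subset\{1,\dots,n\}$ write $X_I=(X_i)_{i\in I}$ and $Y_I=h(X_I)$. Let $G$ be the distribution function of $Y=h(X_1,\dots,X_m)$, assumed to have a density $g$, and let

$$G_n(t)=\binom nm^{-1}\sum_I\mathbf 1(Y_I\le t).$$

Throughout, $\lambda=\lambda_n\ge1$ is non-random and tends to infinity. For a bounded function $H$ on $[0,\infty)$ put

$$L_\lambda H(t)=\lambda\sum_{j=0}^\infty p_j(\lambda t)\Big[H\Big(\frac{j+1}\lambda\Big)-H\Big(\frac j\lambda\Big)\Big],\qquad p_j(\mu)=e^{-\mu}\frac{\mu^j}{j!}.\tag{1.1}$$

The estimator of Chaubey and Sen (2013) is $\tilde g_n=L_\lambda G_n$. Its version for $m=1$ goes back to Gawronski and Stadtmüller (1980).

The limit law involves the conditional distribution function $G_1(x;s)=P(h(x,X_2,\dots,X_m)\le s)$. At a fixed point $t\ge0$ we use the following condition.

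**(D)** *There is $M<\infty$ such that, for $F$-almost every $x$, the function $G_1(x;\cdot)$ has a derivative $g_1(x;t)$ at $t$ (one-sided if $t=0$), and $|G_1(x;s)-G_1(x;t)|\le M|s-t|$ for all $s\ge0$.*

Under (D), bounded convergence gives $G'(t)=Eg_1(X_1;t)$, and $g(t)$ denotes this value.

**Example 1.1: Sums of claims.** Let the $X_i\ge0$ have a density $f$ that is bounded and continuous on $\mathbf R$, and let $h(x,y)=x+y$. Then (D) holds at every $t$, with $g_1(x;t)=f(t-x)$.

**Example 1.2: Distances.** For real observations with a bounded continuous density $f$ and $h(x,y)=|x-y|$, (D) holds with $g_1(x;t)=f(x+t)+f(x-t)$.

The main result of Chaubey and Sen (2013) is their Theorem 5.2. It assumes that $g$ is bounded and Lipschitz, and that $g_1$ exists and is bounded. The last assumption implies (D), by the mean value theorem. The assertion is that, whenever $\lambda_n/\sqrt n\to\infty$,

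$$\sqrt n\,\big(\tilde g_n(t)-g(t)\big)\to^{\mathcal D}\mathcal N(0,m^2\xi_1),\qquad \xi_1=\operatorname{Var}g_1(X_1;t).\tag{1.2}$$

This statement cannot be proved as it stands, for two separate reasons. First, the original argument applies a projection theorem for a fixed kernel to a kernel that changes with $n$. In fact, wherever $g(t)>0$, (1.2) fails if $\lambda_n$ grows too fast. Second, the bias estimate in their Eq. (5.11) is not valid under the stated assumptions, and (1.2) can fail for $\lambda_n=n^\beta$ with any $\beta\in(1/2,1)$. We therefore correct the conditions on $\lambda_n$, without adding any assumption on $F$ or $h$.

The closest earlier work is that of Frees (1994) and Giné and Mason (2007) on ordinary kernel smoothing. As the latter authors explain, both arguments have three steps: discard the higher-order terms of the Hoeffding decomposition, remove the smoothing from the linear term, and apply a central limit theorem. At a single point the first step can be done with the variance formula of Hoeffding (1948); for $m=2$ see also Powell, Stock and Stoker (1989, Lemma 3.1).

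Here one observation replaces the first two steps. *The terms of $\tilde g_n(t)$ that involve $X_1$ form, up to the factor $m/n$, the same estimator in degree $m-1$, and its target is $g_1(X_1;t)$.* By the inequality of Efron and Stein (1981), mean-square consistency of that estimator, at any rate, already gives the normal limit for the centred $\tilde g_n(t)$. Applying this inequality to the difference between a statistic and an approximation to it is an established device; see Su (2026) for a recent discussion.

Section 2 proves two elementary lemmas. Section 3 first gives a uniform consistency theorem containing Theorem 5.1 of Chaubey and Sen (2013), and then the main result, Theorem 3.2, whose proof uses only Section 2. Section 4 shows that the corrections are needed, and Section 5 concludes. The letters $c,C$ denote positive constants that do not depend on $n$.

# 2 The Smooth Estimator and Two Elementary Lemmas

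Fix $t\ge0$. Define $K(y)=\lambda p_j(\lambda t)$ for $j/\lambda<y\le(j+1)/\lambda$, and $K(0)=0$. Then $L_\lambda H(t)=\int K\,dH$ for every distribution function $H$ on $[0,\infty)$. In particular,

$$\tilde g_n(t)=\binom nm^{-1}\sum_IK(Y_I).\tag{2.1}$$

The largest of the $p_j(\mu)$ occurs at $j=\lfloor\mu\rfloor$ and is $O(\mu^{-1/2})$ by Stirling's formula. Hence

$$0\le K\le Cr_n,\qquad\text{where }\ r_n=\begin{cases}\sqrt{\lambda_n},&t>0,\\ \lambda_n,&t=0.\end{cases}\tag{2.2}$$

The first lemma says that $L_\lambda H(t)$ is an average of difference quotients at $t$. It is a probabilistic form of the classical computation of derivatives of Bernstein and Szász operators [see Szász (1950) and Lorentz (1953, Chapter 1)].

**Lemma 2.1** *There is a random variable $S\ge0$, with $S\ne t$, such that for every bounded $H$,*

$$L_\lambda H(t)=E\,\frac{H(S)-H(t)}{S-t},\qquad E(S-t)=\frac1\lambda,\qquad E(S-t)^2=\frac{3t}\lambda+\frac1{\lambda^2}.\tag{2.3}$$

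*Consequently, if $|H(s)-H(t)|\le M|s-t|$ for all $s\ge0$ and $H'(t)$ exists, then $|L_\lambda H(t)|\le M$ and $L_\lambda H(t)\to H'(t)$ as $\lambda\to\infty$.*

**Proof:** For $t=0$ take $S=1/\lambda$. For $t>0$ put $\mu=\lambda t$ and $p_j=p_j(\mu)$, with $p_{-1}=0$, so that $p_{j-1}-p_j=p_j(j-\mu)/\mu$. Replacing $H$ by $H-H(t)$ in (1.1) and summing by parts gives

$$L_\lambda H(t)=\sum_{j\ne\mu}\frac{(j-\mu)^2p_j}{\mu}\cdot\frac{H(j/\lambda)-H(t)}{j/\lambda-t}.$$

Let $P(S=j/\lambda)=(j-\mu)^2p_j/\mu$. The Poisson central moments of orders $2,3,4$ are $\mu$, $\mu$ and $3\mu^2+\mu$. So these weights sum to one, and (2.3) holds. The last assertion follows by bounded convergence, since $S\to t$ in probability. □

The second lemma is the Efron–Stein inequality for a $U$-statistic minus a sum. We include its usual martingale proof [see Boucheron, Lugosi and Massart (2013, §3.1)].

**Lemma 2.2** *Let $1\le d\le n$, and let $\psi(X_1,\dots,X_d)$ and $\varphi(X_1)$ be square integrable, with $\psi$ symmetric. Let $U$ be the average of $\psi(X_I)$ over all $d$-element sets $I\subset\{1,\dots,n\}$, and let $A_i$ be the average over those containing $i$. Then*

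$$n\operatorname{Var}\Big(U-\frac dn\sum_{i=1}^n\varphi(X_i)\Big)\le d^2E\big(A_1-\varphi(X_1)\big)^2.\tag{2.4}$$

*In particular, $n\operatorname{Var}U\le d^2E\psi^2$.*

**Proof:** Put $R=U-\frac dn\sum_i\varphi(X_i)$. The operators $\Delta_i=E(\cdot\mid X_1,\dots,X_i)-E(\cdot\mid X_1,\dots,X_{i-1})$ are mutually orthogonal projections in $L^2$, and $R-ER=\sum_i\Delta_iR$. By independence, $\Delta_i$ annihilates every term that does not involve $X_i$. A fraction $d/n$ of the sets $I$ contain $i$, so

$$\|\Delta_iR\|_2=\frac dn\big\|\Delta_i\big(A_i-\varphi(X_i)\big)\big\|_2\le\frac dn\big\|A_1-\varphi(X_1)\big\|_2.$$

Squaring and summing gives (2.4). For the last assertion take $\varphi=0$ and note that $\|A_1\|_2\le\|\psi\|_2$. □

# 3 Asymptotic Properties of $\tilde g_n(\cdot)$

Theorem 5.1 of Chaubey and Sen (2013) states uniform strong consistency for Lipschitz $g$ and $\lambda_n=o(\sqrt n)$. It is contained in the following result, which does not need (D).

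**Theorem 3.1** *If $g$ is uniformly continuous on $[0,\infty)$, $\lambda_n\to\infty$ and $\lambda_n\log n/n\to0$, then $\sup_{t\ge0}|\tilde g_n(t)-g(t)|\to0$ almost surely.*

**Proof:** A uniformly continuous density vanishes at infinity and has a finite supremum $B$. The function $K$ is the density of

$$T=(N+V)/\lambda,\tag{3.1}$$

where $N$ is Poisson with mean $\lambda t$ and $V$ is an independent uniform variable on $(0,1)$. Thus $E\tilde g_n(t)=Eg(T)$. Now $(\sqrt T-\sqrt{N/\lambda})^2\le1/\lambda$, and $(\sqrt{N/\lambda}-\sqrt t)^2\le(N/\lambda-t)^2/t$ if $t>0$. Hence $E(\sqrt T-\sqrt t)^2\le4/\lambda$ for all $t\ge0$. Since $u\mapsto g(u^2)$ is continuous and vanishes at infinity, it is uniformly continuous. Chebyshev's inequality then gives $E\tilde g_n\to g$ uniformly.

Let $\pi_j\le B/\lambda$ and $\hat\pi_j$ be the masses that $G$ and $G_n$ give to $(j/\lambda,(j+1)/\lambda]$. For every $t$, $\tilde g_n(t)-E\tilde g_n(t)$ is a convex combination of the numbers $\lambda(\hat\pi_j-\pi_j)$. Following Hoeffding (1963), take $q=\lfloor n/m\rfloor$ consecutive blocks of size $m$ from each permutation of the sample. This exhibits $q\hat\pi_j$ as an average of binomial $(q,\pi_j)$ variables. Each such variable $W$ satisfies $Ee^{\pm a(W-EW)}\le e^{q\pi_ja^2}$ for $0<a\le1$. By convexity,

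$$E\cosh\big(aq(\hat\pi_j-\pi_j)\big)-1\le e^{q\pi_ja^2}-1\le q\pi_je^{qBa^2/\lambda}.$$

For $0<\epsilon\le B$ take $a=\epsilon/(2B)$ and $z=aq\epsilon/\lambda$. Markov's inequality, summed over $j$, gives

$$P\Big(\sup_j\lambda|\hat\pi_j-\pi_j|>\epsilon\Big)\le\frac{qe^{z/2}}{\cosh z-1}.$$

This is summable in $n$ because $z/\log n\to\infty$, and the Borel–Cantelli lemma applies. □

We now come to the main theorem. Write $b_n=E\tilde g_n(t)-g(t)$ for the bias.

**Theorem 3.2** *Fix $t\ge0$ and assume (D). Let $\lambda_n\to\infty$ and $r_n=o(n)$; that is, $\lambda_n=o(n^2)$ if $t>0$ and $\lambda_n=o(n)$ if $t=0$. Then*

$$\sqrt n\big(\tilde g_n(t)-E\tilde g_n(t)\big)-\frac m{\sqrt n}\sum_{i=1}^n\big(g_1(X_i;t)-g(t)\big)\to0\quad\text{in }L^2.\tag{3.2}$$

*Hence (1.2) holds if and only if $\sqrt n\,b_n\to0$. This is so in each of the following cases:*

*(a) $g(s)=g(t)+O(|s-t|)$ as $s\to t$, and $r_n/\sqrt n\to\infty$;*

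*(b) $g(s)=g(t)+g'(t)(s-t)+O((s-t)^2)$ as $s\to t$, and $\lambda_n/\sqrt n\to\infty$.*

**Proof:** Let $A_1$ be the average of $K(Y_I)$ over the sets $I\ni1$. By Lemma 2.2, the second moment of the left side of (3.2) is at most $m^2E(A_1-g_1(X_1;t))^2$.

Given $X_1=x$, the variable $A_1$ is the estimator (2.1) for the function $h(x,\cdot)$ of degree $m-1$, computed from $X_2,\dots,X_n$. Its mean is $\ell_n(x)=L_\lambda[G_1(x;\cdot)](t)$. By (D) and Lemma 2.1, $0\le\ell_n(x)\le M$ and $\ell_n(x)\to g_1(x;t)$ for almost every $x$. Since $K^2\le Cr_nK$, the last part of Lemma 2.2 bounds its variance by $(m-1)^2Cr_nM/(n-1)$. Therefore

$$E\big(A_1-g_1(X_1;t)\big)^2\le E\big(\ell_n(X_1)-g_1(X_1;t)\big)^2+\frac{Cr_n}n\to0\tag{3.3}$$

by bounded convergence. This proves (3.2). The summands in (3.2) are i.i.d., bounded and centred, and they do not depend on $n$. The ordinary central limit theorem now shows that (1.2) is equivalent to $\sqrt n\,b_n\to0$.

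For the bias, (2.3) gives $b_n=EQ(S)-g(t)$, where $Q(s)=(G(s)-G(t))/(s-t)$ is the mean of $g$ between $t$ and $s$. In case (a), $Q(s)-g(t)=O(|s-t|)$. In case (b), $Q(s)-g(t)=\frac12g'(t)(s-t)+O((s-t)^2)$. These estimates hold near $t$, and hence on all of $[0,\infty)$ because $Q$ is bounded. The moments in (2.3) give $b_n=O(1/r_n)$ and $b_n=O(1/\lambda_n)$ respectively. □

**Remark 3.1.** Under exactly the model assumptions of Chaubey and Sen, case (a) gives (1.2) for $n\ll\lambda_n\ll n^2$ at $t>0$, and for $\sqrt n\ll\lambda_n\ll n$ at $t=0$. By case (b), their lower bound $\lambda_n\gg\sqrt n$ can also be kept at $t>0$ when $g'$ is Lipschitz near $t$. The condition $r_n=o(n)$ is the analogue of the bandwidth condition $nh_n\to\infty$ in Giné and Mason (2007).

**Remark 3.2.** The proof uses $r_n=o(n)$ only to obtain $v_n=E\operatorname{Var}(A_1\mid X_1)\to0$. Under (D), this weaker condition holds whenever $n\operatorname{Var}\tilde g_n(t)\to m^2\xi_1$. So, for every $m$, the argument applies whenever the variance has the asserted limit.

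To see this, let $P_k$ be the proportion of pairs $(I,J)$ with $|I\cap J|=k$, and let $\zeta_k=\operatorname{Var}E(K(Y)\mid X_1,\dots,X_k)\ge0$. Expanding the variances gives

$$n\operatorname{Var}\tilde g_n(t)=\sum_{k=1}^m nP_k\zeta_k,\qquad m^2\operatorname{Var}A_1=\sum_{k=1}^mk\,nP_k\zeta_k.$$

Here $nP_1\to m^2$ and $\zeta_1\to\xi_1$. If the first sum tends to $m^2\xi_1$, all its terms with $k\ge2$ tend to zero, and so $v_n=\operatorname{Var}A_1-\zeta_1\to0$.

# 4 Examples

This section shows that both changes to the printed statement are needed. Nothing here is used in Section 3.

## 4.1 Too Little Smoothing

**Theorem 4.1** *Assume (D), that $g$ is bounded, that $g(t)>0$, and that $\lambda_n\to\infty$.*

*(i) If $r_n/n^m\to\infty$, then $\tilde g_n(t)\to0$ in probability, so (1.2) fails.*

*(ii) If $m=2$, then (1.2) holds if and only if $r_n=o(n)$ and $\sqrt n\,b_n\to0$.*

**Proof:** Write $r=r_n$ and enlarge $M$ so that $g\le M$. By (3.1), $E(T-t)^2=t/\lambda+1/(3\lambda^2)\le(t+1)/r^2$. Since $K$ is the density of $T$, for every $w>0$,

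$$P\big(|Y-t|\le w/r\big)\le\frac{2Mw}r,\qquad E\big[K(Y)\mathbf 1(|Y-t|>w/r)\big]\le\frac{M(t+1)}{w^2}.\tag{4.1}$$

(i) A union bound and Markov's inequality give

$$P(\tilde g_n(t)>\epsilon)\le \frac{2Mwn^m}r+\frac{M(t+1)}{\epsilon w^2}.$$

Let $n\to\infty$ and then $w\to\infty$.

(ii) By Theorem 3.2 it suffices to show that (1.2) forces $r=o(n)$. Suppose that (1.2) holds and $r\ne o(n)$. Part (i) applies along subsequences, so we may pass to a subsequence on which $cn\le r\le Cn^2$. Put $Z_n=\sqrt n(\tilde g_n(t)-E\tilde g_n(t))$.

Since $EK(Y)\to g(t)>0$, (4.1) gives $E[K(Y)\mathbf 1(|Y-t|\le w/r)]\ge g(t)/2$ for a fixed large $w$ and all large $n$. By Cauchy–Schwarz and (4.1) again, $EK(Y)^2\ge cr$. Therefore

$$EZ_n^2=\frac{4(n-2)}{n-1}\operatorname{Var}\ell_n(X_1)+\frac{2\operatorname{Var}K(Y)}{n-1}\ge4\xi_1+o(1)+\frac{cr}n.\tag{4.2}$$

Next expand $EZ_n^4$ into products of four factors $K(Y_I)-EK(Y)$, and view the four pairs $I$ as the edges of a multigraph. The expectation factorizes over connected components, and it vanishes if some component has just one edge. Thus only one component with four edges, or two components with two edges each, can contribute.

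Consider a component with $v\ge2$ vertices and $e$ edges. Bound each of the $e-v+1$ factors outside a spanning tree by $Cr$. Then integrate out the leaves of the tree one at a time, using $E(|K(Y)-EK(Y)|\mid X_1)\le2M$. There are $O(n^v)$ components of a given shape, so together they contribute $O(n^vr^{e-v+1})$. This is $O(n^2r^{e-1})$ because $r\ge cn$. Using $r\le Cn^2$ and (4.2), we obtain

$$EZ_n^4\le Cn^{-6}\big(n^2r^3+n^4r^2\big)\le C(r/n)^2\le C(EZ_n^2)^2.$$

Let $D_n$ be the difference of two independent copies of $Z_n$. The bias cancels, so (1.2) gives $D_n\to^{\mathcal D}\mathcal N(0,8\xi_1)$. Also $ED_n^4\le C(ED_n^2)^2$, and the Paley–Zygmund inequality gives

$$P\big(D_n^2\ge\tfrac12ED_n^2\big)\ge\frac{(ED_n^2)^2}{4ED_n^4}\ge c.$$

By tightness $ED_n^2$ is bounded, and hence so is $ED_n^4$. Uniform integrability now gives $2EZ_n^2=ED_n^2\to8\xi_1$. This contradicts (4.2), since $r\ge cn$. □

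For instance, take $f(x)=xe^{-x}\mathbf 1(x>0)$ in Example 1.1 and $\lambda_n=n^2$. All hypotheses of the printed theorem hold, and (1.2) fails at every $t>0$.

## 4.2 Too Much Smoothing

Fix $\beta\in(1/2,1)$, let $\lambda_n=n^\beta$, and choose $\alpha\in(1,3/2)$ with $\beta(2\alpha-1)<1$. Write $\gamma_a(s)=s^{a-1}e^{-s}/\Gamma(a)$ for $s>0$, and $\gamma_a(s)=0$ otherwise. In Example 1.1 take $f(x)=\frac12\gamma_2(x)+\frac12\gamma_\alpha(x-\frac12)$. Then

$$g(s)=\tfrac14\gamma_4(s)+\tfrac12\gamma_{2+\alpha}(s-\tfrac12)+\tfrac14\gamma_{2\alpha}(s-1).$$

The functions $g_1$, $g$ and $g'$ are bounded and continuous, so all hypotheses of the printed theorem hold.

Take $t=1$. The first two terms of $g$ are smooth near $1$ and contribute $O(1/\lambda)$ to $b_n$, as in case (b) of Theorem 3.2. The third term vanishes at $1$, and by (3.1) it contributes

$$\tfrac14E\gamma_{2\alpha}(T-1)\ge c\lambda^{-(\alpha-1/2)}P\big(1\le\sqrt\lambda\,(T-1)\le2\big).$$

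The probability has a positive limit, because $\sqrt\lambda(T-1)\to^{\mathcal D}\mathcal N(0,1)$. Since $\alpha-1/2<1$, this term dominates, and

$$\sqrt n\,b_n\ge c\,n^{(1-\beta(2\alpha-1))/2}\to\infty.$$

By (3.2), $\sqrt n(\tilde g_n(1)-g(1))\to+\infty$ in probability. Thus the exponent in the lower bound $\lambda_n\gg n$ of Remark 3.1 cannot be reduced under the original assumptions.

# 5 Summary and Concluding Remarks

The corrected normality theorem follows from one summation by parts and one variance inequality, used twice. The proof needs no projection theorem, no Hoeffding decomposition or variance formula, and no central limit theorem for triangular arrays. It requires differentiability of $G_1(x;\cdot)$ only at the point $t$.

The theorem of Chaubey and Sen is false in its printed form, and what we have proved differs from it in the conditions on $\lambda_n$. For $m=2$ and $g(t)>0$, Theorem 3.2 covers every case of the printed theorem in which its conclusion is true. For $m\ge3$ we do not claim that $r_n=o(n)$ is necessary for each individual $h$. There, Remark 3.2 shows that the same proof applies whenever $n\operatorname{Var}\tilde g_n(t)\to m^2\xi_1$.
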